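# Box-constrained vector optimization: convergence of the interior steepest descent method for analytic objectives

Claude

*Autonomous unpublished manuscript*

**Summary.** Miglierina, Molho and Recchioni introduced an interior dynamical system and a computational method for minimizing several objectives on a box. Their theorems concern accumulation points, and a notion of criticality that holds at every vertex of the box. Here the objectives are analytic or, more generally, $C^1$ and definable with restricted analytic functions and real powers. No convexity or nondegeneracy is assumed. We prove that every trajectory starting in the interior has finite length and converges to one point, which satisfies the full Karush–Kuhn–Tucker conditions. If $r$ bounds are active at the limit, the error is at most a negative power of the $r$-fold iterated logarithm of time, and the number of logarithms cannot be reduced. For Lipschitz gradients and a step size below an explicit bound, the same convergence and error estimate hold for the computational method, whose weights converge to a strictly positive multiplier.

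**Keywords:** Multiobjective optimization, affine scaling, dynamical systems, o-minimal structures, finite length.

## 1 Introduction

We write $x\cdot y$ and $|x|$ for the Euclidean scalar product and norm, $e_j$ for the unit vectors of $\mathbf R^n$, and $\Sigma=\{\lambda\in\mathbf R^s:\lambda\ge0,\ \sum_i\lambda_i=1\}$. Given $l<u$ in $\mathbf R^n$, put $B=\{x: l\le x\le u\}$ and
$$L_j=u_j-l_j,\qquad d_j(x)=(x_j-l_j)(u_j-x_j),\qquad D(x)=\operatorname{diag}(d_j(x)).$$
Let $F=(F_1,\dots,F_s)$ be $C^1$ near $B$, with Jacobian matrix $J_F$. The problem is to minimize $F$ on $B$ in the sense of Pareto. Two first order conditions must be distinguished.

**Definition 1.** *A point $x^*\in B$ is critical if $D(x^*)J_F(x^*)^T\lambda=0$ for some $\lambda\in\Sigma$.*

**Definition 2.** *A point $x^*\in B$ is stationary, with multiplier $\lambda\in\Sigma$, if $(J_F(x^*)^T\lambda)\cdot(x-x^*)\ge0$ for all $x\in B$.*

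Stationarity is the Karush–Kuhn–Tucker condition. Criticality ignores the signs at the active bounds, so every vertex is critical whatever $F$ is.

Let $m(x)$ be the element of least norm in the convex hull of the vectors $D(x)\nabla F_i(x)$. Miglierina, Molho and Recchioni [12] studied the system
$$x'(t)=-D(x(t))\,m(x(t)),\qquad x(0)\in\operatorname{int}B,\tag{1}$$
and an iteration, Algorithm A, which updates the point and the weights together. Their Theorems 1 and 2 state that accumulation points are critical. They do not decide whether there is a limit, or whether an accumulation point is stationary.

We settle both questions under the following standing assumption: **the restriction of $F$ to $B$ is definable** in $\mathbf R_{\rm an}^{\mathbf R}$, the real field with restricted analytic functions and all real powers [13]. This covers functions analytic near $B$, and semialgebraic or subanalytic $C^1$ functions. Write $\log^{[0]}t=t$ and $\log^{[r+1]}t=\log\log^{[r]}t$. We show that every solution of (1) converges to a stationary point. Its length after time $t$ is $O((\log^{[r]}t)^{-a})$, where $r$ is the number of bounds active at the limit and $a>0$ depends on the solution. For Lipschitz gradients and small steps we prove the same for Algorithm A and for Euler's method.

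Multiobjective steepest descent is known to have stationary accumulation points [9], and its trajectories in the Euclidean metric converge under convexity or quasiconvexity assumptions [2], [3]. Stationarity rates for entropic updates of the weights are given in [4].

More is known about interior methods when $s=1$. Tseng [14] proves convergence of affine scaling for a class of nonconvex quadratic functions on a box. Chen, Fan and So [5] extend the Kurdyka–Łojasiewicz method [10] to Bregman kernels with closed domain. Their Example 2 shows that the required inequality fails for the logarithmic barrier, which has the same boundary behavior as (1). The closest result is the non-oscillation theorem of Do, Jentzen and Kuckuck [6] for gradient trajectories of a definable potential. After a change of variables it gives the convergence of (1) for $s=1$. Our concern is the case $s\ge2$, where (1) is not in general a gradient system and the set of positive weights can change along a trajectory.

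Our proof uses an idea from the proof of the gradient conjecture by Kurdyka, Mostowski and Parusiński [11]: divide the objective by its leading monomial and add a small correction, so as to obtain a new monotone quantity. We isolate a one-sided differential inequality that holds for any number of objectives and survives this operation. The operation can then be repeated, each time in a subspace of smaller dimension.

Section 2 treats system (1), and Section 3 the computational methods. Section 4 shows on two test problems that the rate and the descent constant in our argument are sharp.

## 2 The limit of the dynamics of a box-constrained vector optimization problem

The structure $\mathbf R_{\rm an}^{\mathbf R}$ is o-minimal and polynomially bounded [13]. We use cell decomposition and definable choice [7]. We also use that a definable function on $(0,1)$ is $C^1$ near $0$ and has a limit, possibly infinite, at $0$ [7].

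The preparation theorem of van den Dries and Speissegger [8] reads as follows. Given definable $g_1,\dots,g_N:\mathbf R^M\to\mathbf R$, there is a finite cover of $\mathbf R^M$ by definable sets on each of which
$$g_j(p)=A_j(p')\,|p_M-\theta(p')|^{\nu_j}\,U_j(p),\qquad |U_j(p)-1|<\tfrac12,\qquad p_M\ne\theta(p').\tag{2}$$
Here $p=(p',p_M)$, $\nu_j\in\mathbf R$, and $\theta,A_j,U_j$ are definable.

Call a map $\Psi=(\psi_1,\dots,\psi_N)$ *logarithmic* if every $e^{\psi_j}$ is definable. Real linear combinations of logarithmic functions are logarithmic. Our basic example is
$$y_j(x)=\frac1{L_j}\log\frac{x_j-l_j}{u_j-x_j},\qquad\text{for which}\quad dy_j=\frac{dx_j}{d_j},\quad d_j\le L_j^2e^{-L_j|y_j|}.\tag{3}$$
The letters $c,K$ denote positive constants that may change from line to line.

The first lemma is a form of the polyhedrality of logarithmic limit sets, due to Alessandrini [1]. We prove the form that we need.

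**Lemma 1.** *Let $\Psi:X\to\mathbf R^N$ be logarithmic, with $\emptyset\ne X\subset\mathbf R^M$. Then $\Psi(X)$ is at finite Hausdorff distance from a finite union $\mathcal C$ of closed polyhedral cones. For each $\omega\in\mathcal C$ there is a definable arc $\gamma:(0,1)\to X$ such that, as $t\to0$,*
$$\Psi(\gamma(t))=\omega\log(1/t)+O(1),\qquad -t\,\frac{d}{dt}\Psi(\gamma(t))\to\omega .$$

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Apply (2) to the functions $e^{\psi_j}$, extended by $1$ outside $X$, and put $z=|p_M-\theta(p')|$. Up to bounded errors, $\Psi(X)$ is a finite union of images of cells in $\mathbf R^{M-1}\times(0,\infty)$ under maps $\Phi(p')+\nu\log z$, with $\Phi$ logarithmic.

If the cell is a graph, the induction hypothesis applies directly. Otherwise it is a band $b_1(p')<z<b_2(p')$. After splitting its base, we may assume $b_1\equiv0$ or $b_1>0$. Let $\mathcal C'$ be the union of cones for $(\Phi,\log b_1,\log b_2)$. It is a cone within bounded distance of the half-space $\{(v,\beta_1,\beta_2):\beta_1\le\beta_2\}$, so it lies in that half-space. The image of the band is then at finite Hausdorff distance from
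$$\{v+\beta\nu:\ (v,\beta_1,\beta_2)\in\mathcal C',\ \beta_1\le\beta\le\beta_2\},$$
which is a finite union of polyhedral cones. If $b_1\equiv0$ or $b_2\equiv\infty$, omit the corresponding coordinate and inequality.

Now let $\omega\in\mathcal C$. For some $K$, the definable conditions $K^{-1}\le t^{\omega_j}e^{\psi_j(p)}\le K$, $j=1,\dots,N$, have a solution $p$ for every $t\in(0,1)$. Definable choice gives $\gamma$. Put $c_j(t)=t^{\omega_j}e^{\psi_j(\gamma(t))}$. The definable function $tc_j'/c_j$ has a limit at $0$, which is zero because $\log c_j$ is bounded. ∎

The next lemma supplies the directions on which we shall test the dynamics.

**Lemma 2.** *Let $\Psi$ be logarithmic and $C^1$ on an open set $X$, and let $T(p)$ be the range of $d\Psi(p)$. Let $p_k\in X$, and let $I\ne\emptyset$ be a set of indices with $\psi_i(p_k)\to+\infty$ for $i\in I$.*

*(a) For large $k$ there are vectors $v^k\in T(p_k)$, bounded in $k$, with $v^k_i\ge1$ for $i\in I$.*

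*(b) Let $i_0\in I\cap J$, $\varphi=\psi_{i_0}$ and $f=e^{-\varphi}$, and suppose $\psi_j(p_k)/\varphi(p_k)\to\omega_j\in\mathbf R$ for $j\in J$. For every $\delta>0$ there is $\varepsilon>0$ such that, for large $k$, some $v^k\in T(p_k)$ satisfies*
$$|v^k|\le2f(p_k)^{-\delta},\qquad v_i^k\ge0\quad(i\in I),\qquad |v^k_j-\omega_j|\le f(p_k)^\varepsilon\quad(j\in J).$$

*Proof.* (a) Consider the definable function
$$\mu(p)=\max\{\min_{i\in I}v_i:\ v\in T(p),\ |v|\le1\}\ge0.$$
We must show that $\liminf\mu(p_k)>0$. Otherwise, fixing $i_0\in I$, the function $E=\mu+e^{-\psi_{i_0}}$ tends to zero along a subsequence. The cones for $(\Psi,-\log E)$ then contain a point $(\omega,\omega_0)$ with $\omega_0>0$ and $\omega_i>0$ for $i\in I$. Along the arc of Lemma 1 we have $E\to0$. But $T(\gamma(t))$ contains vectors tending to $\omega$, so $\mu(\gamma(t))$ stays away from zero. This is a contradiction.

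(b) Restrict $X$ to the open set where $f^{-\delta}>|\omega_J|$, with $\omega_J=(\omega_j)_{j\in J}$. There the compact set
$$A(p)=\{v:\ v_J=\omega_J,\ v_I\ge0,\ |v|\le f(p)^{-\delta}\}$$
contains the extension of $\omega_J$ by zeros. Hence $E(p)=\operatorname{dist}(A(p),T(p))+f(p)$ is definable, positive and bounded. We claim that $E(p_k)\le f(p_k)^{2\varepsilon}$ for some $\varepsilon>0$ and all large $k$.

If not, $\log E(p_k)/\varphi(p_k)\to0$ along a subsequence. Along a further subsequence, the points $(\Psi,-\log E)(p_k)$ stay within bounded distance of one cone $C$ of Lemma 1. Their $I$-coordinates tend to $+\infty$, so they also stay within bounded distance of $C\cap\{v_I\ge0\}$. The projection of this polyhedral cone on the coordinates in $J$ and the last coordinate is closed. Dividing by $\varphi(p_k)$, we see that it contains $(\omega_J,0)$.

Thus $C$ contains a point $(\omega',0)$ with $\omega'_J=\omega_J$ and $\omega'_I\ge0$. Along the corresponding arc, $\log E$ is bounded. On the other hand $f\to0$, so eventually $\omega'\in A(\gamma(t))$, and $\operatorname{dist}(\omega',T(\gamma(t)))\to0$. Hence $E\to0$, a contradiction.

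Finally, take a vector of $T(p_k)$ within $f(p_k)^{2\varepsilon}$ of $A(p_k)$, and add $f(p_k)^{2\varepsilon}$ times the vector from (a). ∎

We now set up an induction that serves both continuous and discrete time. Fix a sequence $p_k\in\operatorname{int}B\times\mathbf R^{M-n}$, with first component $x^k$. Fix $\kappa\ge0$ with $\kappa d_j^2\le\frac12$ on $B$ for every $j$, and put
$$D_k=D(x^k),\qquad q_k(v)=|v|^2-\kappa|D_kv|^2\ge\tfrac12|v|^2 .$$
For a function $g$ we write $g_k=g(p_k)$ and $\Delta g_k=g_{k+1}-g_k$. Estimates are meant for large $k$, differentials are taken at $p_k$, and we often omit the index $k$.

**Definition 3.** *A scale consists of:*

- *a subspace $W\subset\mathbf R^n$, with $w$ the orthogonal projection of $y$ on $W$;*
- *a $C^1$ logarithmic map $\Psi$, defined on an open subset of $\operatorname{int}B\times\mathbf R^{M-n}$ that contains $p_k$ for large $k$, whose components include those of $w$ and a function $\varphi$ with $\varphi_k$ eventually nondecreasing;*
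- *a set $I$ of components of $\Psi$, including $\varphi$, that tend to $+\infty$ along $p_k$.*

*Put $f=e^{-\varphi}$ and $\sigma_k=1-f_{k+1}/f_k$. Call $\xi\in\mathbf R^M$ admissible if $d\psi(\xi)\ge0$ for all $\psi\in I$. We require the following for some $a\in(0,1)$ and all large $k$.*

*(i) If $e_j\notin W$, then $d_j(x^k)\le f_k^a$ and $\sum_{k'\ge k}d_j(x^{k'})|(\Delta y_{k'})_j|\le f_k^a$.*

*(ii) Step $k$ is labelled either short or regular. A short step satisfies $|\Delta w|\le f^a\sigma$. At a regular step $\Delta w=\tau V$, where $\tau>0$ and*
$$\sigma\ge\tau\big(q(V)-f^a|V|^2\big),\tag{4}$$
$$V\cdot dw(\xi)\ge d\varphi(\xi)-f^a(1+|V|)\,|d\Psi(\xi)|\quad\text{for all admissible }\xi.\tag{5}$$

Inequality (5) takes the place of the identity $V=\nabla\varphi$ of a gradient system. For $0<b\le1$, elementary estimates give
$$\sigma_k\le\Delta\varphi_k,\qquad bf_k^b\sigma_k\le f_k^b-f_{k+1}^b,\qquad f_k^b\le\sum_{k'\ge k}f_{k'}^b\sigma_{k'}\le f_k^b/b.\tag{6}$$

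**Lemma 3.** *Every scale has the following properties.*

*(a) At regular steps $|V|\ge c$ and $\tau|V|^2\le3\sigma$, so that $\tau(1+|V|)\le K\sigma$. At all steps $|\Delta w|\le K\sigma$.*

*(b) The quotient $w_k/\varphi_k$ converges to some $\zeta\in W$. For some $b\in(0,a]$,*
$$|D_k\zeta|\le f^b\ \text{ at all steps},\qquad V\cdot\zeta\ge1-f^b|V|\ \text{ at regular steps}.\tag{7}$$

*Proof.* (a) Inserting the vector of Lemma 2(a) in (5) gives $K|V|\ge1-Kf^a(1+|V|)$, so $|V|\ge c$. The rest follows from (4) and the definition of a short step.

(b) By (a) and (6), $w_k/\varphi_k$ is bounded. Let $\zeta$ be an accumulation point *of least norm*. We first find $\vartheta,b>0$ such that (7) holds for all large $k$ with $|w_k/\varphi_k-\zeta|\le\vartheta$.

Suppose $\zeta_j\neq0$. If $e_j\notin W$, use (i). If $e_j\in W$, then $|y_j|=|w_j|\ge|\zeta_j|\varphi/2$ for small $\vartheta$, and we use (3). This gives the first inequality.

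If the second failed for all $\vartheta,b$, there would be a subsequence of regular steps with $w/\varphi\to\zeta$ and $V\cdot\zeta<1-f^{b_k}|V|$, where $b_k\to0$. On this subsequence Lemma 2(b) gives admissible vectors $\xi$ with
$$|d\Psi(\xi)|\le2f^{-a/2},\qquad |dw(\xi)-\zeta|+|d\varphi(\xi)-1|\le Kf^\varepsilon .$$
Then (5) and $|V|\ge c$ yield $V\cdot\zeta\ge1-Kf^{\min(\varepsilon,a/2)}|V|$, a contradiction.

It remains to prove convergence. Write $v=v^\parallel+v^\perp$ for the orthogonal decomposition along $\mathbf R\zeta$. At a regular step where (7) holds we have $|D_kV^\parallel|\le Kf^b|V|$, so (4) and (a) give
$$\sigma\ge\tau\big(|V^\parallel|^2+q(V^\perp)\big)-Kf^b\sigma.\tag{8}$$
Consider the convex function
$$\Theta(v)=|v^\parallel|^2+\tfrac12|v^\perp|^2-v\cdot\zeta=\tfrac12\big(|v|^2-|\zeta|^2+|v^\parallel-\zeta|^2\big),$$
which vanishes at $0$ and at $\zeta$. Put $U=\Delta w/\sigma$, with $U=0$ if $\sigma=0$. By (8) and (7),
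$$|U^\parallel|^2+\tfrac12|U^\perp|^2\le(1+Kf^b)\,\tau/\sigma,\qquad \tau/\sigma\le U\cdot\zeta+f^b|U|.$$
Hence $\Theta(U)\le Kf^b$. The same bound holds at short steps.

Suppose that $w_k/\varphi_k\not\to\zeta$. After decreasing $\vartheta$, the sequence leaves the ball of radius $\vartheta$ about $\zeta$ infinitely often. Take indices $k_0\to\infty$ with $w_{k_0}/\varphi_{k_0}\to\zeta$, and let $k_1>k_0$ be the first exit index. In
$$\frac{w_{k_1}}{\varphi_{k_1}}=\frac{\varphi_{k_0}}{\varphi_{k_1}}\,\frac{w_{k_0}}{\varphi_{k_0}}+\sum_{k_0\le k<k_1}\frac{\sigma_k}{\varphi_{k_1}}\,U_k$$
the coefficients are nonnegative, with sum at most $1$. By convexity, an accumulation point $\zeta'$ of the exit points satisfies $\Theta(\zeta')\le0$. Since $|\zeta'|\ge|\zeta|$, the second formula for $\Theta$ forces $\zeta'=\zeta$. This contradicts $|\zeta'-\zeta|\ge\vartheta$. ∎

The next lemma is the inductive step.

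**Lemma 4.** *Let a scale be given, with $\zeta$ and $b$ as in Lemma 3.*

*(a) If $\zeta=0$, then $\sum_{k'\ge k}|D_{k'}\Delta y_{k'}|\le Kf_k^b$.*

*(b) If $\zeta\ne0$, there is a scale with subspace $\tilde W=W\cap\zeta^\perp$ whose function $\tilde f$ satisfies $\tilde f_k\le K/\varphi_k$.*

*Proof.* (a) At regular steps (7) gives $|V|\ge f^{-b}$, hence $|\Delta w|\le3\sigma/|V|\le3f^b\sigma$. Short steps satisfy the same bound. Use (6) for the coordinates with $e_j\in W$, and (i) for the others.

(b) *A new monotone quantity.* Put
$$\alpha=\zeta/|\zeta|^2,\quad\delta=b/2,\quad Q=\varphi-\alpha\cdot w,\quad R=Q-f^\delta,\quad P=\sigma-\alpha\cdot\Delta w+\delta f^\delta\sigma .$$
By (6),
$$\Delta R\ge(\Delta\varphi-\sigma)+P\ge P.\tag{9}$$
At short steps $P\ge\sigma/2$. At a regular step let $\eta=V\cdot\zeta-1$, so that
$$V=(1+\eta)\alpha+V^\perp,\qquad |V^\parallel|^2-\alpha\cdot V=|\alpha|^2(\eta^2+\eta).$$
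By (7), $\eta\ge|\eta|-2f^b|V|$. Since $f^b=o(f^\delta)$, inequality (8) and Lemma 3(a) give
$$P\ge\tau\big[q(V^\perp)+|\alpha|^2(\eta^2+|\eta|)\big]+\tfrac\delta2f^\delta\sigma.\tag{10}$$
In particular $\Delta R\ge\frac\delta2f^\delta\sigma\ge0$ at all steps.

Call a step *slow* if $P<\sigma/2$. Such a step is regular, and $\tau|\alpha||V|\ge\alpha\cdot\Delta w>\sigma/2\ge\tau|V|^2/6$. Therefore
$$|V|\le K\quad\text{and}\quad\tau\ge c\sigma\qquad\text{at slow steps}.\tag{11}$$

*The sequence $R_k$ is bounded.* Otherwise $Q_k\to+\infty$. Lemma 2(a), applied to $(\Psi,Q)$, gives admissible vectors $\xi$ with $|d\Psi(\xi)|\le K$ and $dQ(\xi)\ge1$. At slow steps, (5) yields $(V-\alpha)\cdot dw(\xi)\ge1-Kf^a$, so $|V-\alpha|\ge c$. By (10) and (11),
$$P\ge\tfrac12\tau|V-\alpha|^2\ge c\sigma.$$
Thus (9) gives $\Delta R\ge c\,\Delta\varphi$ at all steps. This is impossible, because $R_k/\varphi_k\to1-\alpha\cdot\zeta=0$.

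*The new scale.* Let $R^*=\lim R_k$. On the open set where $|Q-R^*|<1$, the function $Q$ is definable, because the logarithm is definable on compact subintervals of $(0,\infty)$. On the part of this set where $R<R^*$, define
$$\tilde f=R^*-R,\qquad\tilde\varphi=-\log\tilde f,\qquad\tilde\Psi=(\Psi,\tilde w,\tilde\varphi),\qquad\tilde I=I\cup\{\tilde\varphi\},$$
where $\tilde w$ is the projection of $y$ on $\tilde W$. By (6), $\tilde f_k\ge\frac\delta2f_k^\delta\ge f_k>0$, so the new domain contains $p_k$ for large $k$. Also $\tilde\sigma=\Delta R/\tilde f\ge P/\tilde f$.

Property (i) is inherited when $e_j\notin W$, since $f\le\tilde f$. If $e_j\in W\setminus\tilde W$, then $\zeta_j\ne0$. Lemma 3 gives $d_j\le Kf^b$ and $|(\Delta y)_j|\le K\sigma$, and (i) follows from (6), with a smaller exponent.

We check (ii). A short step remains short, because $|\Delta\tilde w|\le f^a\sigma\le2f^a\tilde f\tilde\sigma$. At a regular step put $\tilde\tau=\tau\tilde f$ and $\tilde V=V^\perp/\tilde f$. Then $\Delta\tilde w=\tilde\tau\tilde V$, and $\tilde\sigma\ge\tilde\tau q(\tilde V)$ by (10). Moreover
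$$\tilde f\,d\tilde\varphi=d\varphi-\alpha\cdot dw+\delta f^\delta d\varphi,\qquad V^\perp\cdot d\tilde w=V\cdot dw-(1+\eta)\,\alpha\cdot dw .$$
So (5) gives, for admissible $\xi$,
$$\tilde V\cdot d\tilde w(\xi)\ge d\tilde\varphi(\xi)-\frac E{\tilde f}\,|d\Psi(\xi)|,\qquad E=|\alpha||\eta|+f^\delta+f^a(1+|V|).$$
By (10), Lemma 3(a) and $\delta\le a$, this error is controlled by the increase of $R$:
$$P\ge c\tau\big(|V^\perp|^2+E\big).\tag{12}$$
If $E\le\tilde f^{3/2}$, the step is regular for the new scale. Otherwise (12) gives $P\ge c\tau|V^\perp|\tilde f^{3/4}$. Then $|\Delta\tilde w|\le K\tilde f^{1/4}\tilde\sigma$, and the step is short. We have thus obtained a scale, for any sufficiently small exponent $\tilde a$.

*The bound on $\tilde f$.* At a slow step, either $E>\tilde f^{3/2}$, or $|V^\perp|\ge c\tilde f$ by Lemma 3(a) for the new scale. In both cases (11) and (12) give $P\ge c\tilde f^2\sigma$. Hence $\Delta R\ge c\tilde f^2\Delta\varphi$ at all steps, and
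$$1/\tilde f_{k+1}-1/\tilde f_k\ge\Delta R_k/\tilde f_k^2\ge c\,\Delta\varphi_k .$$
Summation completes the proof. ∎

The first scale comes from a decrease shared by all the objectives.

**Proposition 1.** *Let $H_1,\dots,H_s$ be definable $C^1$ functions on an open subset of $\operatorname{int}B\times\mathbf R^{M-n}$ containing the points $p_k$. Let $G_k\in\mathbf R^n$, $\lambda^k\in\Sigma$, $h_k>0$ and $t_{k+1}=t_k+h_k\to\infty$. Let $\rho_k>0$ be nonincreasing with limit $0$. Suppose that each sequence $H_i(p_k)-\rho_k$ is nonincreasing and bounded below, and that*
$$\sum_i\lambda_i^k\,dH_i(p_k)=G_k\cdot dy(p_k),\tag{13}$$
$$\rho_k-\rho_{k+1}\ge(1-K\rho_k^{1/2})\,h_kq_k(G_k),\qquad|\Delta y_k+h_kG_k|\le K\rho_k^{1/2}h_k|G_k|.\tag{14}$$
*Let $r$ be the number of indices $j$ with $d_j(x^k)\to0$. Then, for some $a>0$ and all large $k$,*
$$\sum_{k'\ge k}|D_{k'}\Delta y_{k'}|\le K(\log^{[r]}t_k)^{-a}.$$

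*Proof.* Let $H_i^*=\lim H_i(p_k)$, so that $H_i(p_k)-H_i^*\ge\rho_k$. Append an independent variable $f$, and give it the value $f_k=\rho_k-\rho_k^2$ at the $k$-th point. The functions $g_i=H_i-H_i^*-f$ are positive along the sequence and tend to zero. On the open set where $f$ and all $g_i$ are positive, take
$$W=\mathbf R^n,\qquad\varphi=-\log f,\qquad\Psi=(y,\varphi,-\log g_1,\dots,-\log g_s),$$
and let $I$ consist of the last $s+1$ components.

An admissible $\xi$ has $dg_i(\xi)\le0$, so (13) gives
$$G\cdot dy(\xi)=df(\xi)+\sum_i\lambda_i\,dg_i(\xi)\le df(\xi).$$
Thus $V^0=-G/f$ satisfies $V^0\cdot dy(\xi)\ge d\varphi(\xi)$. Put $\tau=hf$ and $V=\Delta y/\tau$. Since $f_k-f_{k+1}\ge(1-2\rho_k)(\rho_k-\rho_{k+1})$, we obtain from (14)
$$\sigma\ge(1-Kf^{1/2})\,\tau q(V^0),\qquad|V-V^0|\le Kf^{1/2}|V|.$$
Hence we have a scale with exponent $1/3$, all of whose steps are regular.

Lemma 3(a) gives $\sigma\ge chf$. So $1/f_{k+1}-1/f_k\ge ch_k$, and $f_k\le K/t_k$. Now apply Lemma 4(b) as long as $\zeta\ne0$. After $\ell$ applications the subspace has dimension $n-\ell$, and the function $f$ of the scale is at most $K/\log^{[\ell]}t_k$. By (i), the subspace contains every $e_j$ with $d_j(x^k)\not\to0$. So the process stops with $\ell\le r$, and Lemma 4(a) gives the conclusion. ∎

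We return to system (1). The map $m$ is continuous [12, Lemma 2], so solutions exist. We do not need their uniqueness. As in [12, Lemma 4], the minimality of $|m|$ gives
$$(D\nabla F_i)\cdot m\ge|m|^2,\qquad i=1,\dots,s.\tag{15}$$

**Theorem 1.** *Let $F$ be $C^1$ near $B$ and definable on $B$, and let $x(t)$ be a maximal solution of (1). Then:*

*(a) $x(t)$ is defined and interior for all $t\ge0$, has finite length, and converges to a point $x^*\in B$;*

*(b) if $r$ bounds are active at $x^*$, there are $K,a>0$ such that, for large $t$,*
$$|x(t)-x^*|\le\int_t^\infty|x'|\le K(\log^{[r]}t)^{-a};$$

*(c) $x^*$ is stationary.*

*Proof.* By (3), $y(x(t))'=-m(x(t))$ is bounded. So the solution is global and stays in $\operatorname{int}B$. By (15), $\rho(t)=\int_t^\infty|m|^2$ is finite and each $F_i(x(t))-\rho(t)$ is nonincreasing. If $\rho$ vanishes somewhere, the solution is eventually constant and (a), (b) are trivial. Assume therefore $\rho>0$.

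We claim that $m(x(t))\ne0$ for large $t$. Otherwise take zeros $t_k\to\infty$, and define $f$ and $g_i$ as in the last proof, with $H=F$ and $\rho_k=\rho(t_k)$. Lemma 2(a) gives $\xi$ with $df(\xi)<0$ and $dg_i(\xi)<0$. Then $dF_i(\xi)<0$ for every $i$. This is impossible, since a convex combination of the gradients vanishes at $x(t_k)$.

For large integers $T$, the continuous functions $\rho$, $|m|$ and $|Dm|$ are thus positive on $[T,T+1]$. Subdivide these intervals by times $t_k$, and put $x^k=x(t_k)$, $G_k=m(x^k)$ and $\rho_k=\rho(t_k)$. By uniform continuity, the subdivisions can be chosen so fine that
$$|m(x(t))-G_k|\le\rho_k^{1/2}|G_k|\ \text{ on }[t_k,t_{k+1}],\qquad\int_{t_k}^{t_{k+1}}|x'|\le2|D_k\Delta y_k|.$$
Then (14) holds with $\kappa=0$. Identity (13) holds with $H=F$ and the weights defining $m(x^k)$. Proposition 1 proves (a) and (b).

For (c) we use a standard averaging argument, compare [5, Lemma 1]. Let $\chi_j$ be a primitive of $d_j^{-2}$ on $(l_j,u_j)$, and put $\chi(x)=(\chi_j(x_j))_j$. Then
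$$-\frac d{dt}\chi(x(t))\in\operatorname{conv}\{\nabla F_i(x(t))\}.$$
Hence $-\chi(x(t))/t$ has an accumulation point $v\in\operatorname{conv}\{\nabla F_i(x^*)\}$. If $x_j^*>l_j$, then $\chi_j(x_j(t))$ is bounded below, so $v_j\le0$. If $x^*_j<u_j$, it is bounded above, so $v_j\ge0$. Thus $v\cdot(x-x^*)\ge0$ on $B$. ∎

## 3 Convergence of the computational method

In this section the gradients $\nabla F_i$ are also assumed $\Lambda$-Lipschitz on $B$. Let $\Gamma$ bound their norms on $B$, and put $L=\max_jL_j$ and $\bar d=L^2/4$. For $h,\beta>0$, Algorithm A consists of the following steps.

Step 1. Take $x^0\in\operatorname{int}B$ and $\lambda^0\in\Sigma$ with positive entries, and set $k=0$.

Step 2. Compute $G_k=D_kJ_F(x^k)^T\lambda^k$ and $z_i^k=(D_k\nabla F_i(x^k))\cdot G_k-|G_k|^2$.

Step 3. Set $x^{k+1}=x^k-hD_kG_k$ and $\lambda_i^{k+1}=\lambda_i^k(1-\beta hz_i^k)$.

Step 4. Increase $k$ and return to Step 2.

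The iteration of [12, equation (37)] is the case $\beta=h$. We omit the stopping test. We also consider Euler's method for (1), in which $\lambda^k\in\Sigma$ is instead chosen so that $G_k=m(x^k)$. We require
$$h\bar d^{\,2}(\Lambda+8\beta\Gamma^2)\le1,\qquad h\Gamma\bar dL\le\tfrac12,\tag{16}$$
with $\beta=0$ for Euler's method. When $\beta=h$, these conditions hold for all small $h$. Put $\kappa=h(\Lambda/2+4\beta\Gamma^2)$, so that $\kappa d_j^2\le\frac12$.

We do not use the descent function $\lambda\cdot F(x)$ of [12]. Its monotonicity is not preserved when constants are added to the objectives, although the iterates are unchanged. Instead we add to each objective the usual logarithmic potential of multiplicative weight methods:
$$H_i(x,\lambda)=F_i(x)-\beta^{-1}\log\lambda_i .$$
For Euler's method put $H_i=F_i$.

**Lemma 5.** *Under (16), both methods have the following properties.*

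*(a) $x^k\in\operatorname{int}B$, and on the segment $[x^k,x^{k+1}]$ we have $|d_j(x)/d_j(x^k)-1|\le Lh|G_k|\le\frac12$.*

*(b) $\lambda^k\in\Sigma$, and $\Delta H_i\le-hq_k(G_k)$ at every step, for all $i$.*

*(c) In Algorithm A, $\lambda_i^k\ge\lambda_i^0\exp\big(-\beta(F_i(x^0)-\min_BF_i)\big)$.*

*Proof.* We use induction on $k$. Since $|G_k|\le\bar d\,\Gamma$, we have $Lh|G_k|\le\frac12$. Moreover $|x_j^{k+1}-x^k_j|\le h|G_k|d_j(x^k)$. Assertion (a) follows, because $d_j\le L\min(x_j-l_j,u_j-x_j)$ and $d_j$ is $L$-Lipschitz in $x_j$.

The Lipschitz condition gives
$$\Delta F_i\le-h(D_k\nabla F_i(x^k))\cdot G_k+\tfrac12\Lambda h^2|D_kG_k|^2.\tag{17}$$
With (15), this proves (b) for Euler's method.

In Algorithm A we have $z_i^k=(\nabla F_i(x^k)-J_F(x^k)^T\lambda^k)\cdot D_kG_k$. Hence
$$\sum_i\lambda_i^kz_i^k=0,\qquad|z_i^k|\le2\Gamma|D_kG_k|,\qquad\beta h|z_i^k|\le\tfrac14.\tag{18}$$
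So $\lambda^{k+1}\in\Sigma$ has positive entries. Since $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$,
$$-\beta^{-1}\Delta\log\lambda_i\le hz_i^k+4\beta\Gamma^2h^2|D_kG_k|^2 .$$
Adding (17) gives (b). Assertion (c) follows from the monotonicity of $H_i$. ∎

We can now apply Proposition 1.

**Theorem 2.** *Let $F$ be $C^1$ near $B$, definable on $B$, and have Lipschitz gradients on $B$. Let $\{x^k\}$ be generated from $x^0\in\operatorname{int}B$ by Algorithm A or by Euler's method, with (16). Then:*

*(a) $\sum_k|x^{k+1}-x^k|<\infty$, and $x^k$ converges to a stationary point $x^*$;*

*(b) if $r$ bounds are active at $x^*$, there are $K,a>0$ such that, for large $k$,*
$$|x^k-x^*|\le\sum_{k'\ge k}|x^{k'+1}-x^{k'}|\le K(\log^{[r]}k)^{-a};$$

*(c) in Algorithm A, $\lambda^k$ converges, with the same estimate, to a multiplier $\lambda^*$ of $x^*$ whose entries are all positive. If the objectives are convex on $B$, then $x^*$ is globally Pareto optimal.*

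*Proof.* The $H_i$ are bounded below, so $\rho_k=h\sum_{k'\ge k}q_{k'}(G_{k'})$ is finite and $G_k\to0$. If some $\rho_k$ vanishes, then $G_k=0$ from that index on, and all assertions are immediate. Assume therefore $\rho_k>0$.

For Euler's method take $p_k=x^k$. For Algorithm A take $p_k=(x^k,\lambda^k_1,\dots,\lambda^k_{s-1})$, and regard $\lambda_s$ as $1-\sum_{i<s}\lambda_i$. By Lemma 5(c), these points lie in an open definable set on which every $\lambda_i$ exceeds a fixed positive constant. The $H_i$ are definable and $C^1$ there. At $p_k$,
$$\sum_i\lambda_i^k\,dH_i=\sum_i\lambda_i^k\,dF_i-\beta^{-1}d\Big(\sum_i\lambda_i\Big)=G_k\cdot dy .$$
So (13) holds for both methods.

By Lemma 5(b), $H_i(p_k)-\rho_k$ is nonincreasing. The first inequality in (14) holds by the definition of $\rho_k$. By (3) and Lemma 5(a),
$$|\Delta y_k+hG_k|\le2Lh^2|G_k|^2,\qquad|x^{k+1}-x^k|\le2|D_k\Delta y_k|.$$
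Since $h|G_k|\le(2h\rho_k)^{1/2}$, the second inequality in (14) holds too. Proposition 1, with $t_k=kh$, gives finite length and (b).

For $\chi$ as in the proof of Theorem 1, Lemma 5(a) gives
$$\chi(x^{k+1})-\chi(x^k)=-hJ_F(x^k)^T\lambda^k+o(1).$$
The averaging argument of that proof shows that $x^*$ is stationary. Every accumulation point of the means $\frac1k\sum_{k'<k}\lambda^{k'}$ is a multiplier.

In Algorithm A, (18) gives $|\lambda^{k+1}-\lambda^k|\le2\beta\Gamma|x^{k+1}-x^k|$. So $\lambda^k$ converges with the stated estimate, and its limit is positive by Lemma 5(c). For convex objectives, $x^*$ minimizes $\lambda^*\cdot F$ on $B$. Since all the weights are positive, no point of $B$ dominates $x^*$. ∎

## 4 Test problems

The following problems can be analyzed exactly. We write $g\asymp g'$ when the ratio stays between two positive constants for large $t$.

*Test 1) The number of logarithms in Theorem 1 is optimal.* Let $r\ge0$, $B=[0,1]^r\times[-1,1]$ and $F_i=i\,\Phi$ for $i=1,\dots,s$, where
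$$\Phi(x)=\sum_{j=1}^rx_1\cdots x_j+x_1\cdots x_r\,x_{r+1}^4 .$$
Then $m=D\nabla\Phi$. If $x_{r+1}(0)>0$, all coordinates of the solution of (1) decrease and stay positive, and
$$(1/x_j)'\asymp x_1\cdots x_{j-1}\quad(j\le r),\qquad(x_{r+1}^{-2})'\asymp x_1\cdots x_r .$$
Successive integrations give
$$x_j(t)\asymp1/\log^{[j-1]}t\quad(j\le r),\qquad x_{r+1}(t)\asymp(\log^{[r]}t)^{-1/2}.$$
The limit is the origin, where exactly $r$ bounds are active. Its distance from $x(t)$ is $\asymp(\log^{[r]}t)^{-1/2}$.

*Test 2) The descent constant cannot be relaxed.* Our proof uses that every objective decreases at the full rate $|m|^2$. Consider instead $x'=-DG$, where $G=DJ_F^T\lambda(t)$ and the weights $\lambda(t)\in\Sigma$ only ensure
$$\frac d{dt}F_i(x(t))\le-\vartheta|G|^2,\qquad i=1,\dots,s.\tag{19}$$
For every $\vartheta<1$, convergence can fail with two bilinear objectives. Take $B=[0,1]\times[-1,1]$, $x(0)=(\frac12,0)$, $0<\varepsilon\le\frac12$ and
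$$F_1=x_1(1+\varepsilon x_2),\qquad F_2=x_1(1-\varepsilon x_2).$$
With $\omega=\lambda_1-\lambda_2$, the system reads
$$x_1'=-x_1^2(1-x_1)^2(1+\varepsilon\omega x_2),\qquad x_2'=-\varepsilon\omega x_1(1-x_2^2)^2 .$$
Whatever the weights, $x_1\le\frac12$ and $x_1\asymp1/t$. Both $D\nabla F_i$ and $G$ have the form $d_1(e_1+O(\varepsilon))$, so (19) holds when $\varepsilon$ is small. Start with $\omega=1$, and reverse its sign whenever $|x_2|$ reaches $\frac12$. Since $\int^\infty x_1\,dt=\infty$, this happens infinitely often, and $x_2$ has no limit.

Thus definability and a sufficient common decrease do not by themselves force convergence in the geometry of (1). The choice of the weights matters, and both rules proposed in [12] lead to a single stationary limit. For nonconvex objectives this limit need not be locally Pareto optimal, and we make no claim about which part of the Pareto front is reached.
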